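# The Cost of Ultrametric Projections for the Traveling Salesman

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projecting a network onto a $q$-metric space gives a lower bound on its shortest Hamiltonian path, and this bound is easy to compute when the target is an ultrametric. We determine how much this last projection can lose. Among $q$-metric spaces, and for paths with free endpoints, the worst ratio between the optimum and its ultrametric bound is
$$1+\frac{\ln(1+\sqrt2)}{q}+O\big((\ln q/q)^{4/3}\big)\qquad\text{as } q\to\infty .$$
The constant comes from an exact inequality for arbitrary finite metric spaces: some Hamiltonian path has geometric mean edge length at most $1+\sqrt2$ times that of a minimum spanning tree, and no smaller constant works. The proofs are algorithmic. Together with a known hardness result, they show that, for integer $q$ and unless P = NP, the best polynomial-time approximation ratio in $q$-metric spaces is $1+\Theta(1/q)$, for both paths and closed tours.

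## I. Introduction

Structure in a network makes optimization easier. The traveling salesman problem admits no constant-factor approximation on arbitrary networks unless P = NP, admits one on metric spaces, and is solved by reading the leaves of a dendrogram on ultrametric spaces. The $q$-metric spaces, in which the $q$-th power of the distance satisfies the triangle inequality, join the last two classes as $q$ goes from $1$ to $\infty$.

Segarra, Carlsson, Mémoli and Ribeiro [1] showed that two axioms single out one projection of networks onto $q$-metric spaces. They proposed it as a source of lower bounds for problems such as the shortest path through all nodes, and proved that no other projection that avoids increasing dissimilarities gives a better bound. Their result compares projections with each other. It leaves open how far the best bound can be from the optimum, and how much easier the problem becomes as $q$ grows. We study both questions for networks that are already $q$-metric.

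### A. Related work and contributions

The geometry of $q$-metric spaces and their projections was developed further by Mémoli and Wan [2]. For the traveling salesman, the guarantees available in these spaces are those of general metrics: $3/2$ [3], [4], and slightly less [5], [6]. To our knowledge, no ratio tending to one with $q$ was known. Such ratios are known under the sharpened inequality $d(x,y)\le\beta\,(d(x,z)+d(z,y))$ as $\beta\to1/2$ [7], [8]. That hypothesis is different, since even an ultrametric triangle with sides $\epsilon,1,1$ forces $\beta\geq 1/(1+\epsilon)$.

Comparisons between Hamiltonian paths and minimum spanning trees are classical. For the sum of the edge lengths the ratio is $2$, which is tight even in the plane [9]. For the longest edge, Sekanina's theorem on cubes of trees gives $3$ [10]. Relaxed triangle inequalities and powers of the distance greater than one are treated in [11], [12]. The $q$-metric problem concerns powers smaller than one, and leads in the limit to the product of the edge lengths.

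Section II fixes notation. Section III constructs spaces on which the ultrametric projection loses an explicit factor, equal to $3/2$ when $q=2$. Section IV proves the product inequality with constant $1+\sqrt2$. Section V transfers it to $q$-metric spaces, shows that the examples are optimal to first order in $1/q$, and derives the consequences for approximation algorithms.

Three devices are borrowed. Joining the ends of paths in sorted order is in the spirit of Gilmore and Gomory [13]. The choice of scales in Section V uses the shifting technique [14]. The hardness statement rescales the result of [15], as is done for the sharpened inequality in [8].

## II. Paths and $q$-metric projections

A finite metric space $M=(V,d)$ is *$q$-metric* if $d^q$ is a metric. We assume $n=|V|\ge2$ and write $\mathcal M_q$ for the class of these spaces. The canonical projection $\mathcal P^*_q$ of [1] assigns to two nodes the least $q$-norm of the weights along a path between them. For $q=\infty$ it gives the single linkage ultrametric. It never increases a weight, and it is *nested*: $\mathcal P^*_{q'}\circ\mathcal P^*_q=\mathcal P^*_{q'}$ for $q'\ge q$ [1, Prop. 3].

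A Hamiltonian path is an ordering of $V$, and its *steps* are the consecutive pairs. Let $H(M)$ be the least total length of such a path, and let $\mathrm{MST}(M)$ be the length of a minimum spanning tree. Our object of study is
$$\Lambda_q=\sup_{M\in\mathcal M_q}\frac{H(M)}{H(\mathcal P^*_\infty(M))}. \tag{1}$$
The following standard fact identifies the denominator.

**Proposition 1.** *We have $H(\mathcal P^*_\infty(M))=\mathrm{MST}(M)$. The shortest closed tour of $\mathcal P^*_\infty(M)$ has length $\mathrm{MST}(M)+\Delta$, where $\Delta$ is the length of the longest edge of a minimum spanning tree.*

**Proof.** Let $N(t)$ count the tree edges longer than $t$. Deleting them leaves $N(t)+1$ clusters, and two nodes are at ultrametric distance greater than $t$ exactly when they lie in different clusters. Every path therefore has at least $N(t)$ steps longer than $t$. For $t<\Delta$, every closed tour has at least $N(t)+1$. The clusters are nested, so some ordering keeps all of them contiguous and attains these counts for every $t$. Integrate over $t$. ∎

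Throughout, $\alpha=1/q$ and $\lambda=1+\sqrt2$, so that $\lambda^2=2\lambda+1$. Statements about running time refer to rational inputs and a fixed integer $q$.

## III. Limits of the ultrametric projection

Consider a tree formed by a center and $N$ legs. Each leg is a path with $h+1$ nodes, at depths $\rho^h<\dots<\rho<1$ from the center, where $0<\rho<1$. Let $D$ be the tree metric. Then $D^\alpha$ is a $q$-metric whose minimum spanning tree is the tree itself. We choose $\rho$ so that moving along a leg offers no saving over visiting the nodes one depth at a time.

**Proposition 2.**

*(i) For $1<q<\infty$, let $C_q$ be the root in $(1,2)$ of*
$$C^q-(2-C)^q=2. \tag{2}$$
*Then $\Lambda_q\ge C_q$. Moreover, $C_2=3/2$ and $C_q=1+(\ln\lambda)/q+O(q^{-2})$.*

*(ii) For every $c<\lambda$, there is a weighted tree on some number $n$ of nodes in which the product of the step lengths of every Hamiltonian path exceeds $c^{\,n-1}$ times the product of the edge weights.*

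**Proof.** (i) The left side of (2) increases from $0$ to $2^q$ on $[1,2]$, so $C=C_q$ is well defined. Take $\rho=((2-C)/C)^q$, which gives
$$(1-\rho)^\alpha=2^\alpha/C,\qquad 1+\rho^\alpha=2/C .$$
Put $y(x)=(2x)^\alpha/2$. Any two noncentral nodes at depths $x\le x'$ are at distance at least $y(x)+y(x')$ in the $q$-metric. For different legs this follows from concavity. On the same leg we have $x\le\rho x'$, and
$$(x'-x)^\alpha\ge (2x')^\alpha/C=(1+\rho^\alpha)\,y(x')\ge y(x)+y(x').$$
Sum over the steps that avoid the center. Each noncentral node is counted twice, apart from at most four missing incidences in total. Hence
$$H\ge N2^\alpha\sum_{i=0}^h\rho^{i\alpha}-4y(1),\qquad 
\mathrm{MST}=N\Big(\frac{2^\alpha}{C}\sum_{i=0}^{h-1}\rho^{i\alpha}+\rho^{h\alpha}\Big).$$
Letting $N\to\infty$ and then $h\to\infty$ gives $\Lambda_q\ge C$.

For $q=2$, equation (2) reads $4C-4=2$. For $C=1+x/q$, its left side is $2\sinh x+O(1/q)$ uniformly on $0\le x\le1$. Since $\sinh(\ln\lambda)=1$, the expansion follows.

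(ii) Take $\rho=\lambda^{-2}$, so that $1-\rho=2\sqrt\rho=2/\lambda$. Noncentral nodes at depths $x,x'$ now satisfy $D\ge2\sqrt{xx'}$, whether or not they share a leg. The product of the steps of any path is therefore at least $c_h\prod(2x)$. Here the product runs over the noncentral nodes, and $c_h>0$ does not depend on $N$.

The edge above a node at depth $x$ has weight $2x/\lambda$, except for the first edge of each leg, which has weight $x$. The ratio of the two products is thus at least $c_h(2\lambda^h)^N$. Take the root of order $n-1=N(h+1)$, and let $N\to\infty$ and then $h\to\infty$. ∎

The canonical projection is optimal among projections that do not increase distances [1, Prop. 2]. Consequently, none of them can have a worst-case loss below $C_q$ when mapping $\mathcal M_q$ to ultrametrics.

## IV. Products of distances in trees

The constant in Proposition 2(ii) is exact.

**Theorem 1.** *Let $T$ be a tree on $n$ nodes with positive weights $w_e$ and tree metric $D$. Its nodes have an ordering $x_1,\dots,x_n$, computable in polynomial time, such that*
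$$\prod_{i=1}^{n-1}D(x_i,x_{i+1})\le(1+\sqrt2)^{\,n-1}\prod_{e\in T}w_e. \tag{3}$$
*Consequently, every finite metric space has a Hamiltonian path whose geometric mean step length is at most $1+\sqrt2$ times the geometric mean edge length of a minimum spanning tree. The constant cannot be reduced.*

We prove a stronger statement, in which the nodes may be covered by several paths whose loose ends pay a charge.

### A. Covers

Root $T$ at a node $v$. A *cover* $K$ is a partition of the nodes into sequences, which we call paths. Each path has two *ends*, and a one-node path has both at the same node. A *join* adds a step between ends of two different paths. For an *offset* $r>0$, define
$$\Phi_r(K)=\sum_{\text{steps }xx'}\ln D(x,x')+\sum_{\text{ends }x}\tfrac12\ln\big(2r+2D(v,x)\big)-\sum_{e\in T}\ln(\lambda w_e)-\ln(2r). \tag{4}$$
To interpret the second sum, imagine many copies of $T$ hanging from one point by edges of length $r$. Each end then pays half the cost of a step to its twin in another copy.

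The numbers of steps and paths add up to $n$. Hence $\Phi_r$ is unchanged when $r$ and all weights are multiplied by the same factor. Set
$$\tau=\ln(\lambda/2)=0.18822\ldots,\qquad \gamma=\ln(4/\lambda)=0.50492\ldots$$
Call $K$ *open* if $v$ is an end and $\Phi_r(K)\le0$. Call it *cheap* if $\Phi_r(K)\le-\gamma$.

**Proposition 3.** *Every rooted weighted tree has, for every offset $r>0$, a cover that is open or cheap.*

The proof is by induction. Its main task is to join the covers of the subtrees, which we study first.

### B. Joining ends

Normalize $r=1$. Let the children of $v$ be $u_1,\dots,u_k$, with $k\ge1$ and edge weights $w_1\le\dots\le w_k$. Let $K_i$ be a cover of the subtree rooted at $u_i$, evaluated at offset $w_i$, and put
$$S=\sum_{i=1}^k\big(\tau-\Phi_{w_i}(K_i)\big).$$
Let $K_0$ consist of the paths of all the $K_i$ and the one-node path $[v]$. We call the ends of the $K_i$ *ordinary*. The *depth* of an end is its distance from $v$. Define
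$$\sigma(x)=\tfrac12\ln\Big(1+\frac1x\Big),\qquad \ell(x,y)=\ln\frac{x+y}{2\sqrt{xy}},\qquad J(x)=\tfrac12\ln x-\ln2 .$$
From (4),
$$\Phi_1(K_0)=-S+\sum\sigma(x),$$
where the sum runs over the depths of the ordinary ends. Joining two ordinary ends at depths $x,y$ replaces $\sigma(x)+\sigma(y)$ by at most $\ell(x,y)$. Joining $v$ to an ordinary end at depth $x$ replaces $\sigma(x)$ by $J(x)$.

A *plan* is a sequence of joins starting from $K_0$, at least one of which is at $v$. Its *price* $P$ is the sum of the following terms:

- $\sigma(x)$ for each ordinary end that it leaves unused;
- $\min\{\ell(x,y),\sigma(x)+\sigma(y)\}$ for each join of two ordinary ends;
- $\min\{J(x),\sigma(x)\}$ for the first join at $v$;
- $\min\{J(x),\sigma(x)-\gamma\}$ for the second join at $v$, or $-\gamma$ if there is none.

Carry out only those joins whose minimum is attained by its first entry. Omitting joins cannot create a cycle, so the result is a cover $K$. If a second join at $v$ is carried out, then $\Phi_1(K)\le P-S$. Otherwise $v$ is an end and $\Phi_1(K)\le P-S+\gamma$. Thus $K$ is open or cheap whenever
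$$2P+\gamma\le 2S-\gamma. \tag{5}$$

We bound prices with the decreasing function
$$U(x)=\sigma(x)+F(x),\qquad F(x)=\ln\frac{\sqrt{2x+2}+3/2}{\sqrt{2x+2}+1/2}>0 .$$

**Lemma 1.** *For $0<x\le y$, we have $\min\{\ell(x,y),\sigma(x)+\sigma(y)\}\le U(x)-U(y)$.*

**Proof.** Put $a=\sqrt{2x+2}$, $b=\sqrt{2y+2}$ and $\delta=b-a$. Then
$$F(x)-F(y)=\ln\Big(1+\frac{\delta}{(a+\frac12)(b+\frac32)}\Big). \tag{6}$$
If $\delta\ge2$, this is at least
$$\ln\Big(1+\frac2{b^2-9/4}\Big)\ge\ln\Big(1+\frac2{b^2-2}\Big)=2\sigma(y),$$
and so $U(x)-U(y)\ge\sigma(x)+\sigma(y)$.

If $\delta\le2$, we compute
$$\ell(x,y)-\sigma(x)+\sigma(y)=\ln\frac{(x+y)b}{2ya}=\ln\Big(1+\frac{\delta(b\delta-4)}{2a(b^2-2)}\Big). \tag{7}$$
We have both $b\delta-4\le2b-4$ and $b\delta-4=a\delta+\delta^2-4\le2a$. Therefore
$$(b\delta-4)\Big(1+\frac1{2a}\Big)\Big(b+\frac32\Big)\le(2b-3)\Big(b+\frac32\Big)\le2(b^2-2).$$
It follows that (7) is at most (6), which is the claim. ∎

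Define
$$g=J+U,\qquad s=\sigma+U,\qquad \mu(z)=\min\{g(z),\,s(z)-\gamma\},\qquad\mu(\infty)=-\gamma .$$

**Lemma 2.** *Suppose that some joins have been planned, exactly one of them at $v$, and that the prices of these joins sum to $P_0$. Suppose that all unused ordinary ends have depth at least $x$. Let $z$ be the least depth of an unused ordinary end outside the planned path through $v$, with $z=\infty$ if there is none. Then the plan can be completed so that*
$$2P+\gamma\le2P_0+2U(x)+\mu(z). \tag{8}$$

**Proof.** We first describe a *sweep* of a list of unused ordinary ends with depths $y_1\le\dots\le y_N$. Read the ends in order. Join the current end to a waiting end on a different path if there is one, and otherwise let it wait.

All waiting ends lie on one path. After $i$ ends have been read, the number waiting is therefore at most two, and it has the parity of $i$. Put $U(y_{N+1})=0$, and let $\nu_i=1$ for odd $i$ and $\nu_i=2$ for even $i$. By Lemma 1 and $\sigma\le U$, the new joins and the ends left waiting have total price at most
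$$R(y_1,\dots,y_N)=\sum_{i=1}^N\nu_i\big(U(y_i)-U(y_{i+1})\big).$$

Now let the list contain all unused ordinary ends. If $z=\infty$, it has a single element, and $P\le P_0+U(x)-\gamma$ gives (8). Otherwise write $R_1=R(y_1,\dots,y_N)$ and $R_2=R(y_2,\dots,y_N)$. The two parities are complementary, so
$$R_1+R_2=U(y_1)+2U(y_2). \tag{9}$$

We compare two completions. The first sweeps the whole list, and has price at most $P_0+R_1-\gamma$. The second joins $v$ to the end of depth $z$ and sweeps the rest. Only one listed end lies on the path through $v$, so the end of depth $z$ can be taken to be first or second in the list.

If it is first, the last sweep costs at most $R_2$. If it is second, that sweep costs at most
$$R(y_1,y_3,\dots,y_N)=R_2+U(y_1)-U(y_2).$$
In either case, (9) bounds the sum of the prices of the two completions by
$$2P_0-\gamma+\min\{J(z),\sigma(z)-\gamma\}+U(z)+2U(x).$$
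The less expensive completion satisfies (8). ∎

The function $s$ is decreasing. The function $g$ is increasing, because
$$g(x)=\ln\frac{a+1-1/(2a+1)}{2\sqrt2},\qquad a=\sqrt{2x+2}.$$
Also $g(2\lambda)=s(2\lambda)$. We will use the following values, all rounded upward.

| $x$ | $1/3$ | $1/2$ | $1$ | $2$ | $3$ | $2\lambda$ | $7$ |
|---|---|---|---|---|---|---|---|
| $g(x)$ | $-0.164$ | $-0.120$ | $-0.010$ | $0.149$ | $0.263$ | $0.416$ | |
| $s(x)-\gamma$ | | | | $0.193$ | $0.046$ | $-0.089$ | $-0.170$ |

By monotonicity, on the whole positive axis,
$$\min\{g,s\}\le0.416,\qquad \mu\le0.193 . \tag{10}$$

### C. The induction

**Proof of Proposition 3.** A single node has $\Phi_r=0$ and is an open cover. For a larger tree, normalize $r=1$ and keep the notation $u_i,w_i$.

*Case 1: $k\le3$ and $w_1\ge1$.* Take open or cheap covers $K_i$ of the subtrees at the offsets $1+w_i$. Together with $[v]$, they form a cover with
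$$\Phi_1=\sum_i\Big(\Phi_{1+w_i}(K_i)+\ln\frac{2(1+w_i)}{\lambda w_i}\Big).$$
A summand is nonpositive if $K_i$ is cheap, since the fraction is at most $4/\lambda$. It is also nonpositive if $w_i\ge2\lambda$, since $2+1/\lambda=\lambda$.

The remaining children have open covers and weights in $[1,2\lambda]$. If there are none, we are done. Otherwise denote their weights by $a\le b\le c$, as far as they exist. Join $v$ to the child of weight $a$. If there are three such children, also join the other two to each other. According as there are one, two or three, $e^{\Phi_1}$ is now at most
$$\frac{\sqrt{1+a}}{\lambda},\qquad \frac{2\sqrt{1+a}\,(1+b)}{\lambda^2b},\qquad \frac{2\sqrt{1+a}\,(b+c)\sqrt{(1+b)(1+c)}}{\lambda^3bc}.$$
The first expression is at most $1$. In the other two, replace $a$ by $b$. Their logarithms are then convex in $(\ln b,\ln c)$, so it suffices to check extreme points:

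- The second equals $4\sqrt2/\lambda^2<1$ at $b=1$, and equals $1$ at $b=2\lambda$.
- The third equals $8\sqrt2/\lambda^3<1$ at $(b,c)=(1,1)$, and equals $2/\lambda<1$ at $(1,2\lambda)$ and $(2\lambda,2\lambda)$.

Since $v$ is still an end, the cover is open.

*Case 2: $k\ge4$ or $w_1<1$.* Take open or cheap covers $K_i$ at the offsets $w_i$, so that $S\ge k\tau$. We find a plan satisfying (5).

*(a) Either $k\ge4$, or some $K_i$ is cheap.* Since $3\tau>\gamma$, we have $S\ge\tau+\gamma$. Hence $2S-\gamma\ge2\tau+\gamma>0.881$. Plan a join from $v$ to an ordinary end of least depth $x$. Lemma 2 gives
$$2P+\gamma\le2\min\{g(x),s(x)\}+\mu(z),\qquad z\ge x .$$
For $z\le3$, this is at most $3g(3)\le0.789$. For $z\ge3$, it is at most $0.832+0.046=0.878$.

*(b) $k\in\{2,3\}$, $w_1<1$, and all $K_i$ are open.* Plan the join $vu_1$. Lemma 2 and (10) give
$$2P+\gamma\le2g(w_1)+\mu(z)\le0.193,$$
whereas $2S-\gamma\ge4\tau-\gamma>0.247$.

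*(c) $k=1$, $w=w_1<1$, and $K_1$ is open.* Here $2S-\gamma\ge2\tau-\gamma>-0.129$.

We first simplify $K_1$. Mark one end at $u_1$. Whenever two unmarked ends on different paths have depths $x\le y$ with $\sqrt y-\sqrt x\le\sqrt{2w}$, join them. Their distance is at most $x+y-2w\le2\sqrt{xy}$, so $\Phi_w(K_1)$ does not increase. We may thus assume that
$$\sqrt y-\sqrt x>\sqrt{2w}\quad\text{for unmarked ends on different paths with depths }x\le y. \tag{11}$$

Suppose that an end outside the path of $u_1$ has depth $x<2w$. Joining it to the marked end changes $\Phi_w$ by
$$\ln\frac{x-w}{2\sqrt{xw}}\le-\ln(2\sqrt2)<-\gamma .$$
The result is cheap, and (a) applies. We may therefore assume that there is no such end.

Plan the join from $v$ to the marked end. Let $b\ge w$ be the depth of the other end of the path of $u_1$. If $b\ge2w$, Lemma 2 with $x=2w$ gives
$$2P+\gamma\le2J(w)+2U(2w)+0.193\le2g(2)-\ln2+0.193<-0.2,$$
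as required.

If $b<2w$, we claim that some plan satisfies
$$2P+\gamma\le2g(w)+\mu(z)\quad\text{with } z>14.6\,w. \tag{12}$$
When $K_1$ is a single path, this is Lemma 2 with $x=w$ and $z=\infty$. Otherwise, let $y>b$ be the least depth of an end on another path, and plan a join between the ends of depths $b$ and $y$. By Lemma 1,
$$P_0\le J(w)+U(w)-U(y).$$
Lemma 2 with $x=y$ gives the inequality in (12). If $z$ is finite, it is the depth of an end on a third path of $K_1$, and $z\ge y$. Two applications of (11) give $\sqrt z>(1+2\sqrt2)\sqrt w$, which proves the claim.

It remains to evaluate (12):

- For $w\le1/3$, it is at most $-0.328+0.193=-0.135$.
- For $1/3\le w\le1/2$, we have $z>2\lambda$, so $\mu(z)<0$ and it is at most $-0.240$.
- For $1/2\le w<1$, we have $g(w)<0$ and $z>7$, so it is at most $-0.170$.

Thus (5) holds in every case. ∎

**Proof of Theorem 1.** Assume $n\ge2$, and apply Proposition 3 with $r$ equal to the diameter of $T$. At this offset every join decreases $\Phi_r$, so we may join all the paths into one. Its two ends contribute at least $\ln(2r)$ to (4). Hence $\Phi_r\le0$ implies (3).

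The induction only evaluates the subtree at a node $u$ with offset $r+D(u,v)$, or with offset equal to the distance from $u$ to a proper ancestor. There are $O(n^2)$ such subproblems, each handled by polynomially many joins and comparisons. For rational weights, the comparisons reduce to arithmetic in $\mathbb Q(\sqrt2)$.

In a general metric space, distances are bounded by those in a minimum spanning tree, which gives the second statement. Optimality is Proposition 2(ii). ∎

## V. Approximation in $q$-metric spaces

For large $q$, the power $x^{1/q}$ is nearly an affine function of $\ln x$, provided that $x$ stays within a limited range. We split the tree into such ranges and apply Theorem 1 in each.

**Proposition 4.** *Let $2\le q<\infty$, and let $A,m\ge1$ and $B\ge4A$ be integers. Every $M\in\mathcal M_q$ has a Hamiltonian path of length at most $\kappa\,\mathrm{MST}(M)$, where*
$$\kappa=\Big(\lambda\Big(1+\frac{8A}B\Big)\Big)^{\alpha}\,\exp\Big(\frac{(\alpha m\ln B)^2}8\Big)\Big(1+\frac{B^\alpha-1}m+\frac{2B^\alpha}A\Big). \tag{13}$$
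*For fixed parameters and integer $q$, the path can be found in polynomial time.*

**Proof.** Root a minimum spanning tree $T$ and give its edges the weights $w_e=d(e)^q$. Its tree metric $D$ dominates $d^q$, and $W=\sum_ew_e^\alpha$ equals $\mathrm{MST}(M)$.

*Scales.* For $t\in\{0,\dots,m-1\}$, consider the thresholds $\theta_i=B^{t+im}$, $i\in\mathbb Z$. Call an edge *critical* if $\theta_i<w_e<B\theta_i$ for some $i$. Each edge is critical for at most one $t$. Fix $t$ so that the critical edges contribute at most $W/m$ to $W$.

*Clusters.* Start with the forest $\mathcal F_i=T$ at an index for which $\theta_i\ge\sum_e w_e$. Obtain $\mathcal F_i$ from $\mathcal F_{i+1}$ in two stages.

1. Delete all edges heavier than $\theta_i$.
2. Scan the nodes from the leaves upward. If a downward path of length at least $A\theta_i$ remains below a node, delete the edge to its parent, if present. Call such an edge *split*.

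Continue until no edges remain. Every downward path in $\mathcal F_i$ is shorter than $(A+1)\theta_i$, so the components of $\mathcal F_i$ have $D$-diameter at most $4A\theta_i$. Give each edge deleted in forming $\mathcal F_i$ the new weight
$$w'_e=\max\{w_e,B\theta_i\}.$$

A first-stage edge gains weight only if it is critical, and then by a factor of at most $B$. Each split edge has its own component of $\mathcal F_i$ directly below it, of total weight at least $A\theta_i$. The sum of $(w'_e)^\alpha$ over all split edges is therefore at most
$$\sum_i\frac{(B\theta_i)^\alpha}{A\theta_i}\sum_{e:\,w_e\le\theta_i}w_e=\frac{B^\alpha}{A}\sum_ew_e\sum_{i:\,\theta_i\ge w_e}\theta_i^{\alpha-1}\le\frac{2B^\alpha}AW .$$
The last inequality uses $B^{m(1-\alpha)}\ge2$. Altogether,
$$\sum_e(w'_e)^\alpha\le\Big(1+\frac{B^\alpha-1}m+\frac{2B^\alpha}A\Big)W. \tag{14}$$

*Ordering.* Within a component of $\mathcal F_{i+1}$, contract the components of $\mathcal F_i$. This gives a tree with weights $w'$, metric $D'$ and, say, $p$ edges. Order its nodes by Theorem 1, and concatenate in that order the recursively constructed paths of the smaller components. This creates $p$ new steps. Assume $p\ge1$.

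Consider a new step $xx'$ whose route in the contracted tree has $h\ge1$ edges and length $D'$. The route meets $h+1\le2h$ contracted components, and $D'\ge hB\theta_i$. Hence
$$D(x,x')\le D'+8Ah\theta_i\le(1+8A/B)\,D' .$$
Also $D(x,x')\le4A\theta_{i+1}\le B\theta_{i+1}$. Thus $d(x,x')^q$ is at most
$$\xi=\min\{(1+8A/B)\,D',\;B\theta_{i+1}\}\in[B\theta_i,\,B\theta_{i+1}].$$

Hoeffding's lemma [16] states that a random variable $X$ confined to an interval of length $L$ satisfies $\mathbb E\,e^X\le e^{\mathbb EX+L^2/8}$. Apply it to $\alpha\ln\xi$ for a uniformly chosen new step, with $L=\alpha m\ln B$. Then use (3) and the inequality between the geometric and arithmetic means:
$$\sum\xi^\alpha\le e^{L^2/8}\,p\Big(\prod\xi\Big)^{\alpha/p}\le e^{L^2/8}\big(\lambda(1+8A/B)\big)^\alpha\sum(w'_e)^\alpha .$$
The last sum runs over the $p$ edges of the contracted tree.

Every edge of $T$ occurs in exactly one contracted tree. Summing over these trees and using (14) proves (13). The number of scales is polynomial in the input length, which gives the running time. ∎

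For example, $q=30$, $A=100$, $B=400$ and $m=3$ give $\kappa<1.23$. For large $q$, the bound matches the examples of Section III.

**Theorem 2.** *As $q\to\infty$,*
$$\Lambda_q=1+\frac{\ln(1+\sqrt2)}q+O\Big(\Big(\frac{\ln q}q\Big)^{4/3}\Big). \tag{15}$$

**Proof.** Proposition 2(i) gives the lower bound. For the upper bound, put $\epsilon=(\ln q)/q$ and take
$$A=\lceil q\rceil^2,\qquad B=8\lceil q\rceil^3,\qquad m=\lceil\epsilon^{-1/3}\rceil .$$
The first factor in (13) is $1+(\ln\lambda)/q+O(q^{-2})$. The second is $1+O(m^2\epsilon^2)$, and the third is $1+O(\epsilon/m+q^{-2})$. The last two are both $1+O(\epsilon^{4/3})$. Conclude by Proposition 1. ∎

### A. Intermediate projections

For $q\le q'<\infty$, let $\Lambda_{q,q'}$ be the supremum of $H(M)/H(\mathcal P^*_{q'}(M))$ over $M\in\mathcal M_q$.

**Corollary 1.** *We have $\Lambda_q/\Lambda_{q'}\le\Lambda_{q,q'}\le\Lambda_q$. In particular, $\Lambda_{q,q'}=1+\Theta(1/q)$ as $q\to\infty$, uniformly over $q'\ge2q$.*

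**Proof.** Write $M'=\mathcal P^*_{q'}(M)$. By nestedness,
$$\frac{H(M)}{H(\mathcal P^*_\infty(M))}=\frac{H(M)}{H(M')}\cdot\frac{H(M')}{H(\mathcal P^*_\infty(M'))}.$$
The last factor lies in $[1,\Lambda_{q'}]$. Take suprema and apply Theorem 2. ∎

### B. Polynomial-time algorithms

Let $\kappa_q$ be the value of (13) for the parameters used in Theorem 2. It has the same expansion as (15).

**Corollary 2.** *Fix an integer $q\ge2$. In $q$-metric spaces, the shortest Hamiltonian path can be approximated in polynomial time within $\kappa_q$, and the shortest closed tour within $\kappa_q+1/q$. Unless P = NP, neither can be approximated within any constant factor smaller than $1+(2^{1/q}-1)/534$. The best ratio for each problem is therefore $1+\Theta(1/q)$, unless P = NP.*

**Proof.** The claim for paths is Proposition 4. For tours, write $\mathrm{MST}(M)=h\Delta$ with $h\ge1$. By the $q$-triangle inequality along the tree, the step that closes the path has length at most
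$$(\Delta^{q-1}\cdot h\Delta)^{1/q}=h^{1/q}\Delta\le(1+h/q)\Delta .$$
The resulting tour has length at most $(\kappa_q+1/q)(h+1)\Delta$. By Proposition 1, the optimum is at least $(h+1)\Delta$.

For hardness, we use the theorem of Karpinski and Schmied [15]: for distances in $\{1,2\}$, it is NP-hard to approximate the shortest tour within any constant factor below $535/534$. Replace each distance $2$ by $1+\delta$, where $0<\delta\le2^{1/q}-1$ is rational. The result is a $q$-metric.

Suppose that an optimal tour has $k^*$ long steps, and that a $(1+\eta)$-approximate path or tour in the new space has $k$. Then
$$k\le k^*+(\eta/\delta)(n+k^*).$$
Closing the path if necessary gives a tour of the original instance with length at most
$$n+k+1\le(1+\eta/\delta+1/n)(n+k^*).$$
Small instances can be solved exactly, so $\eta\ge\delta/534$ unless P = NP. Let $\delta$ approach $2^{1/q}-1$. ∎

**Remark 1 (Scope).** The constant in Theorem 1 is exact, while Theorem 2 is sharp to first order in $1/q$. We do not determine $\Lambda_q$ at a fixed finite $q>1$. For closed tours, the examples of Section III and the proof of Corollary 2 place the worst loss of the ultrametric projection between $C_q$ and $\kappa_q+1/q$. This gives its order, but not its leading constant.

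## VI. Conclusion

We measured the loss in the lower bound that the canonical ultrametric projection provides for the shortest Hamiltonian path of a $q$-metric space. To first order, the worst relative loss is $\ln(1+\sqrt2)/q$. It is attained asymptotically by trees whose legs grow geometrically, and no projection onto ultrametrics that avoids increasing distances can reduce it. The matching upper bound rests on a sharp comparison between products of edge lengths in paths and in spanning trees. It also yields an approximation algorithm whose error, of order $1/q$, is optimal up to a constant factor unless P = NP.
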